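\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\Lambda}
\newcommand{\vphi}{\varphi}
\newcommand{\veps}{\varepsilon}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calv}{\mathcal{V}}

\begin{document}

\title[LINEAR MODELS OF A NONLINEAR MAXIMAL PRINCIPLE]
{LINEAR MODELS OF A NONLINEAR \\ VECTOR MAXIMAL PRINCIPLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a change of the objective values turns Turinici's nonlinear
vector maximal principle [arXiv:1005.2040] exactly into the linear one of
Goepfert, Tammer and Z\u{a}linescu, in a space of finite dimension.
For the Pareto cone and a perturbation $(\psi_1,\dots,\psi_m)$ whose components
are concave increasing bijections of $\R_+$, the least dimension that serves on all
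order intervals is $\sum_i 1/\theta_i$, up to absolute constants.
Here $\theta_i\in[0,1]$ is the H\"older exponent of $\psi_i'$ away from the origin,
taken to be zero if $\psi_i$ is linear near the origin but not everywhere.
Thus power functions can be linearized, while a single corner
excludes every finite dimension.
\end{abstract}

\maketitle

\section{Introduction}

Fix a closed convex cone $K$ of $Y=\R^m$, and write $y'\le_K y$ for $y-y'\in K$.
A map $\Lb:\R_+\to K$ is called {\it normal} when
\begin{itemize}
\item[(a01)] $\Lb(0)=0$, and $\Lb(\tau)-\Lb(t)\in K\setminus(-K)$ for $\tau>t$;
\item[(a02)] $\Lb(s+t)\le_K\Lb(s)+\Lb(t)$ for all $s,t\ge0$.
\end{itemize}
For any metric space $(X,d)$, such a map gives a quasi-order on $X\times Y$:
\begin{itemize}
\item[(a03)] $(x,y)\succeq(x',y')$ iff $\Lb(d(x,x'))\le_K y-y'$.
\end{itemize}
In this setting, and after a translation, the 2010 principle of
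Turinici \cite[Theorem 2]{turinici} takes the following form.

\begin{theorem}\label{t1}
Let $\Lb$ be normal and $A\subseteq X\times K$. Suppose that, whenever
$(x_1,y_1)\succeq(x_2,y_2)\succeq\cdots$ in $A$ and $(x_n)$ is Cauchy, some $(x,y)\in A$
fulfils $(x_n,y_n)\succeq(x,y)$ for all $n$. Then to every $(x_0,y_0)\in A$ there
corresponds $(\bar x,\bar y)\in A$ such that
\begin{gather}
(x_0,y_0)\succeq(\bar x,\bar y),\label{101}\\
(\bar x,\bar y)\succeq(x',y')\in A\ \Longrightarrow\ x'=\bar x.\label{102}
\end{gather}
\end{theorem}

The {\it linear} case $\Lb(t)=tk$ goes back to Goepfert, Tammer and Z\u{a}linescu \cite{gtz}.
It is also the setting of Bao and Mordukhovich \cite{bm}. The vector $k$ was replaced
by a convex set in Bednarczuk and Zagrodny \cite{bz} and Khanh and Quy \cite{kq}.
General perturbations obeying a triangle inequality are treated by
Tammer and Z\u{a}linescu \cite{tz}, Qiu \cite{qiu}, and Hamel and Z\u{a}linescu \cite{hz}.

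Condition (a02) cannot be weakened. Indeed, let $s,t>0$, $X=\R$, and let $A$ consist of
$(0,\Lb(s)+\Lb(t))$, $(s,\Lb(t))$ and $(s+t,0)$. Only the last point satisfies (\ref{102}),
and (\ref{101}), with the first point as start, is (a02).
So the reach of Theorem \ref{t1} depends on how far normal maps go beyond linear ones.
It is suggested in \cite[Sections 4 and 6]{turinici}, without proof, that the maps
$\Lb(t)=\sum_j\psi_j(t)k^j$ admit no complete reduction to the linear case.
The later papers quoted above are devoted to existence theorems, and we know of no work
which decides this point.

We first make the question precise. If $A=\{a_0,a_1\}$ and we start from $a_0$, then $a_1$
satisfies (\ref{101}) and (\ref{102}) exactly when $a_0\succeq a_1$.
Hence a change of the variable $y$ which preserves the conclusions for all $X$ and $A$
must preserve the quasi-order itself. Accordingly, a {\it linear model} of $\Lb$ over
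$Q\subseteq Y$ consists of a real vector space $Z$, a convex cone $C$ of $Z$, a vector $k\in C$
and a map $\Phi:Q\to Z$ such that
\begin{itemize}
\item[(a04)] $\Lb(t)\le_K y-y'$ iff $tk\le_C\Phi(y)-\Phi(y')$\quad ($t\ge0$; $y,y'\in Q$).
\end{itemize}
The cone need not be closed, and $\Phi$ need not be affine or even measurable.
The {\it dimension} of the model is that of $Z$. Let $\ell(\Lb)$ be the least $n$ such that
$\Lb$ has a linear model of dimension at most $n$ over every order interval $[0,v]$;
put $\ell(\Lb)=\infty$ if there is no such $n$.

We determine $\ell(\Lb)$, up to absolute constants, under the hypothesis
\begin{itemize}
\item[(a05)] $K=\R^m_+$ and $\Lb=(\psi_1,\dots,\psi_m)$, where each $\psi_i$ is a
concave increasing bijection of $\R_+$.
\end{itemize}
Call such a bijection $\psi$ {\it degenerate} if it is linear on some interval $[0,t_0]$, $t_0>0$,
but not on $\R_+$. Define its {\it index} by
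\begin{itemize}
\item[(a06)] $\theta(\psi)$ is the supremum of those $\theta\in\,]0,1]$ for which $\psi'$ exists and is
$\theta$-H\"older on every compact subinterval of $]0,\infty[$;\\
$\theta(\psi)=0$ if there is no such $\theta$, or if $\psi$ is degenerate.
\end{itemize}
With $1/0=\infty$, our result is that (a05) implies
\begin{equation}\label{103}
\frac12\sum_{i=1}^m\frac1{\theta(\psi_i)}\ \le\ \ell(\Lb)\ \le\
340\sum_{i=1}^m\frac1{\theta(\psi_i)}.
\end{equation}
In this sense the suggestion in \cite{turinici} is correct. It fails, however, for power functions,
which are the examples given there. The obstruction is the roughness of $\psi_i'$ at positive
distances; the steepness of $\psi_i$ at the origin does not enter (\ref{103}).
The closest result known to us is metric: by Le Donne, Rajala and Walsberg \cite{lrw},
no infinite snowflake $(X,d^\alpha)$, $0<\alpha<1$, embeds isometrically in a normed space of finite
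dimension. The order problem thus has a quite different answer.

Section 2 describes how models are built and used, and linearizes sums of powers for any closed cone.
Section 3 prepares the supporting functionals needed for the lower bound, which is proved in Section 4.
The matching construction occupies Section 5. Section 6 extends the lower bound to set
perturbations and, if one component is linear, to transforms of the metric.

\section{Linear models}

{\bf (A)} Only the points $(x,y)\in A$ with $(x_0,y_0)\succeq(x,y)$ matter in Theorem \ref{t1},
and these have $y\in[0,y_0]$. Suppose that $\Lb$ has a model over $[0,y_0]$, with $\dim Z<\infty$
and $C$ closed. By (a04), $k\notin-C$ and $\Phi(y)\ge_C\Phi(0)$. The map
$(x,y)\mapsto(x,\Phi(y))$ keeps the first coordinate and preserves the quasi-order in both directions.
It therefore transfers the hypotheses and the conclusions, and Theorem \ref{t1} for $\Lb$ becomes
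an instance of its linear case, on the same metric space.

Our models come from families of utility functions, a familiar device in the theory of
preferences (see Ok \cite{ok}).

\begin{lemma}\label{le1}
Let $\calv$ be a vector space of real functions on $Q$, and $\calg$ a nonempty part of it with
\begin{itemize}
\item[(b01)] $\Lb(t)\le_K y-y'$ iff $G(y)-G(y')\ge t$ for all $G\in\calg$\quad
$(t\ge0;\ y,y'\in Q)$.
\end{itemize}
Then $\Lb$ has a linear model over $Q$ of dimension $\dim\calv+1$. Its cone is closed
when this dimension is finite.
\end{lemma}

\begin{proof}
Take $Z=\calv^*\times\R$, $k=(0,-1)$, $C=\{(z,s);\ z(G)\ge s\text{ for all }G\in\calg\}$,
and $\Phi(y)=(\delta_y,0)$, where $\delta_y(G)=G(y)$.
\end{proof}

{\bf (B)} For sums of powers, polynomials are enough. Here $K$ is any closed convex cone of $\R^m$.

\begin{proposition}\label{p1}
Let $\Lb(t)=\sum_{j=1}^r t^{\alpha_j}k^j$, with $0<\alpha_j\le1$ and $k^j\in K\setminus(-K)$.
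Let $N\ge3$ be an odd integer with $N\alpha_j\ge1$ for all $j$. Then $\Lb$ has a linear model over
the whole of $\R^m$, with closed cone and dimension $\binom{m+N}{N}$.
\end{proposition}

\begin{proof}
Let $\calv$ be the space of polynomials of degree at most $N$ vanishing at $0$. Let $\calg$ consist
of those $G\in\calv$ for which $\Lb(t)\le_K y-y'$ always implies $G(y)-G(y')\ge t$.
Given $t,y,y'$ with $\Lb(t)\not\le_K y-y'$, we must find $G\in\calg$ with $G(y)-G(y')<t$.

By separation, some linear form $f$, nonnegative on $K$, has $h:=f(y-y')<f(\Lb(t))$.
As $-k^1\notin K$, another such form is positive at $k^1$; adding a small multiple of it,
we may assume $f(k^1)>0$. Then $\psi=f\circ\Lb$ is an increasing bijection of $\R_+$.
Put $h_0=h$ if $h>0$, and $h_0=1$ otherwise; let $t_0=\psi^{-1}(h_0)$.
The weighted arithmetic-geometric mean inequality gives $\psi(s)\ge h_0(s/t_0)^\alpha$ for all $s\ge0$,
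where $\alpha$ is a convex combination of the $\alpha_j$.
Write $1/\alpha=1-\lambda+\lambda N$ with $0\le\lambda\le1$. The same inequality yields
$$
\psi^{-1}(u)\le t_0\bigl[(1-\lambda)u/h_0+\lambda(u/h_0)^N\bigr]\qquad(u\ge0).
$$
Set $c=f(y+y')/2$. Since $N$ is odd, we have
$(u-u')^N\le2^{N-1}[(u-c)^N-(u'-c)^N]$ for $u\ge u'$, with equality when $u+u'=2c$.
So the strictly increasing polynomial
$$
F(u)=t_0\bigl[(1-\lambda)u/h_0+\lambda2^{N-1}(u-c)^N/h_0^N\bigr]
$$
satisfies $F(u)-F(u')\ge\psi^{-1}(u-u')$ for $u\ge u'$. Hence $G=F\circ f-F(0)$ is in $\calg$.
If $h\ge0$, then $G(y)-G(y')=\psi^{-1}(h)<t$. If $h<0$, then $G(y)-G(y')<0\le t$.
Lemma \ref{le1} now applies.
\end{proof}

\section{Supports of gauge functions}

From now on (a05) is assumed, and $\le$ is the coordinatewise order.
Each $\vphi_i:=\psi_i^{-1}$ is a convex increasing bijection of $\R_+$.
The gauge function of \cite[Section 3]{turinici} becomes
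$$
\gamma(y)=\sup\{t\ge0;\ \Lb(t)\le y\}=\min_i\vphi_i(y_i)\qquad(y\ge0).
$$
Fix $T>1$, and then $R$ such that
\begin{itemize}
\item[(c01)] $R\ge T$, and $\vphi_j(R)\ge\vphi_i(T+1)$ for all $i,j$.
\end{itemize}
Let $(Z,C,k,\Phi)$ be a model over $[0,R+1]^m$, of finite dimension $n$.
Give $Z$ a Euclidean norm $|\cdot|$. The linear gauge
$p(z)=\sup\{t\ge0;\ tk\le_Cz\}$ maps $C$ to $[0,\infty]$. It is superadditive and positively
homogeneous, hence concave and increasing. By (a04),
\begin{equation}\label{301}
p(\Phi(y)-\Phi(y'))=\gamma(y-y')\qquad(y\ge y').
\end{equation}
We wish to support $p$ by linear forms. Nothing is known about the regularity of $C$ and $\Phi$,
so we begin by localizing.

For $I\subseteq\{1,\dots,m\}$, an {\it $I$-cell} is an order interval
$P=[b^-,b^+]\subseteq[R,R+1/T]^m$ such that $b^-_j<b^+_j$ exactly for $j\in I$.
Denote by $E(P)$ the span of all $\Phi(y)-\Phi(y')$, $y,y'\in P$.
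The vectors $z=\Phi(y)-\Phi(b^-)$, $y\in P$, span $E(P)$ and satisfy
$\Phi(b^+)-\Phi(b^-)\pm z\in C$. Consequently,
\begin{equation}\label{302}
\Phi(b^+)-\Phi(b^-)\ \text{ is interior to $C\cap E(P)$, relative to $E(P)$.}
\end{equation}
Call $P$ {\it stable} if all $I$-cells contained in it have the same space $E(\cdot)$.
Every $I$-cell contains a stable one, as we see by minimizing $\dim E(\cdot)$.

Let $P$ be a stable $I$-cell and $i\in I$. Write $E=E(P)$ and $\vphi=\vphi_i$.
Let $P'=[c^-,c^+]$ be the concentric cell of half the size, and $J=[c^-_i,c^+_i]$.
For $\beta\in J$, put
\begin{itemize}
\item[(c02)] $P_\beta=\{y\in P';\ y_i=\beta\}$,\quad $b(\beta)=$ the greatest element of $P_\beta$.
\end{itemize}
Thus $P_\beta$ is an $(I\setminus\{i\})$-cell.

\begin{lemma}\label{le2}
For each $h\in[1/T,T]$ there are forms $\xi_\beta\in E^*$, $\beta\in J$, bounded independently of
$h$ and $\beta$, such that
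\begin{align}
\xi_\beta(\Phi(y)-\Phi(b(\beta)))&\ge\vphi(h+y_i-\beta)-\vphi(h)&&(y\in P),\label{303}\\
\xi_\beta(\Phi(y)-\Phi(y'))&\ge\gamma(y-y')\ge0&&(y,y'\in P,\ y\ge y').\label{304}
\end{align}
\end{lemma}

\begin{proof}
Write $b=b(\beta)$, and consider the convex set
$$
\Omega=\{z\in E;\ \Phi(b^-)\le_C\Phi(b)+z\le_C\Phi(b^+)\}.
$$
Apply (\ref{302}) to the $I$-cells $[b^-,c^-]$ and $[c^+,b^+]$. Since $P$ is stable and
$c^-\le b\le c^+$, the set $\Omega$ contains a ball of $E$ about $0$ whose radius $\veps$
does not depend on $\beta$.

Let $a$ have $i$-th coordinate $\beta-h$, and all other coordinates zero. Then $0\le a\le b^-$.
The function $F(z)=p(\Phi(b)+z-\Phi(a))$ is concave on $\Omega$, with values in $[0,\gamma(b^+)]$.
It therefore has a supergradient $\xi_\beta$ at $0$, and $|\xi_\beta|\le\gamma(b^+)/\veps$.
For $y\in P$, the vector $\Phi(y)-\Phi(b)$ lies in $\Omega$. By (\ref{301}) and (c01), the value of $F$
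there is $\gamma(y-a)=\vphi(h+y_i-\beta)$. This gives (\ref{303}).
Finally, let $z\in C\cap E$, and let $\lambda>0$ be small. By superadditivity,
$\lambda\xi_\beta(z)\ge F(\lambda z)-F(0)\ge\lambda p(z)$, which gives (\ref{304}).
\end{proof}

\section{Main result (lower bound)}

Let $\theta_i(T)$ be the supremum of those $\theta\in\,]0,1]$ for which $\vphi_i'$ exists and is
$\theta$-H\"older on $[1/T,T]$, with $\theta_i(T)=0$ if there is none.
Since $\psi_i$ is bi-Lipschitz on compact subintervals of $]0,\infty[$, passing to its inverse does not
change the H\"older exponents of the derivative. So, for nondegenerate $\psi_i$, the number
$\theta_i(T)$ decreases to $\theta(\psi_i)$ as $T\to\infty$.

\begin{theorem}\label{t2}
Assume (a05) and (c01), and let $\Lb$ have a linear model of finite dimension $n$ over $[0,R+1]^m$. Then

{\bf i)} $n\ge\sum_{i=1}^m\max\{1,\ 1/\theta_i(T)-1\}$;

{\bf ii)} no $\vphi_i$ has a maximal interval of linearity $[0,h]$ with $1/T\le h\le T$.

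\noindent
In particular, (a05) implies $\ell(\Lb)\ge\frac12\sum_i1/\theta(\psi_i)$.
\end{theorem}

The point is that second differences of $\vphi_i$ force the forms $\xi_\beta$ apart, while a space of
small dimension has little room for them. We keep the notation of Section 3.

\begin{lemma}\label{le3}
Let $P$ be a stable $I$-cell and $i\in I$. There is $\beta\in J$ for which
$\nu:=\dim E(P)-\dim E(P_\beta)$ satisfies $\nu\ge1$ and $\theta_i(T)\ge1/(\nu+1)$.
\end{lemma}

\begin{proof}{\bf (Lemma \ref{le3})}
The positive constants $c_1,c_2,\dots$ below are independent of $h\in[1/T,T]$ and of $\delta$. Put
$$
\omega_h(u)=\vphi(h+u)+\vphi(h-u)-2\vphi(h)\qquad(0\le u\le h).
$$
This function is convex and vanishes at $0$, so $\omega_h(u)/u$ is nondecreasing.

Consider the forms on $E$ which are nonnegative on all $\Phi(y)-\Phi(y')$ with $y\ge y'$ in $P$.
They include the $\xi_\beta$. Choose among them a basis $(\zeta_j)$ of their span, and set
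$\mu(\beta)=\sum_j\zeta_j(\Phi(b(\beta))-\Phi(b^-))$. The function $\mu$ is nondecreasing on $J$.
For $\beta'<\beta''$ in $J$, add the inequalities (\ref{303}) for $\xi_{\beta'}$ at $b(\beta'')$ and for
$\xi_{\beta''}$ at $b(\beta')$. Expanding in the basis $(\zeta_j)$, we get
\begin{equation}\label{401}
\begin{split}
\omega_h(\beta''-\beta')&\le(\xi_{\beta'}-\xi_{\beta''})\bigl(\Phi(b(\beta''))-\Phi(b(\beta'))\bigr)\\
&\le c_1|\xi_{\beta'}-\xi_{\beta''}|\,(\mu(\beta'')-\mu(\beta')).
\end{split}
\end{equation}

By Lebesgue's theorem, $\mu$ has a finite derivative at some interior point $\beta$ of $J$. Fix this point,
and $\delta_0\in\,]0,1]$ with $\beta+\delta_0\in J$. Then
$\mu(\beta+\delta)-\mu(\beta)\le c_2\delta$ for $0<\delta\le\delta_0$.
For $y\in P_\beta$ and $0\le u\le\delta_0$, Lemma \ref{le2} gives
\begin{equation}\label{402}
0\le\xi_{\beta+u}\bigl(\Phi(b(\beta+u))-\Phi(y)\bigr)\le\vphi(h)-\vphi(h-u)\le c_3u.
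\end{equation}
The annihilator of $E(P_\beta)$ in $E^*$ has dimension $\nu$. By (\ref{402}) it contains $\xi_\beta$,
and $\xi_\beta\ne0$ by (\ref{303}). Hence $\nu\ge1$.
Moreover, (\ref{402}) shows that $|\xi_{\beta+u}(\Phi(y)-\Phi(y'))|\le c_3u$ for $y,y'\in P_\beta$.
Some of these differences form a basis of $E(P_\beta)$, so $\xi_{\beta+u}$ lies within $c_4u$ of
the annihilator. Recall also that our forms are uniformly bounded. It follows that, for $0<\delta\le\delta_0$,
the set $\{\xi_{\beta+u};\ 0\le u\le\delta\}$ splits into at most $c_5\delta^{-\nu}$ parts of diameter at
most $c_6\delta$. We may assume $c_5\ge1$.

Take an integer $N$ with $2c_5\delta^{-\nu}<N\le3c_5\delta^{-\nu}$, and let
$\beta_j=\beta+j\delta/N$ for $0\le j\le N$. Call $j<N$ {\it bad} if
$\mu(\beta_l)-\mu(\beta_j)>2c_2(\beta_l-\beta_j)$ for some $l>j$, and {\it good} otherwise.
We count the bad indices as in the rising sun lemma. Pick the first bad $j$ together with its $l$,
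then the first bad index which is at least $l$, and so on. The resulting ranges $[j,l[$ are disjoint and
contain all bad indices. The total increase of $\mu$ is at most $c_2\delta$, so these ranges
contain at most $N/2$ indices.

There are thus more than $c_5\delta^{-\nu}$ good indices, and two of them, $j<l$, have
$|\xi_{\beta_j}-\xi_{\beta_l}|\le c_6\delta$. For $u=\beta_l-\beta_j$, inequality (\ref{401}) yields
$\omega_h(u)/u\le2c_1c_2c_6\delta$. As $u\ge s:=\delta^{\nu+1}/(3c_5)$, the same bound holds for
$\omega_h(s)/s$. Letting $\delta$ vary, we obtain
$$
\omega_h(s)\le c_7s^{1+1/(\nu+1)}
$$
for all small $s>0$, uniformly in $h\in[1/T,T]$. By convexity, the one-sided derivatives satisfy
$$
\vphi'_+(h+s)-\vphi'_-(h-s)\le\bigl(\omega_h(2s)-\omega_h(s)\bigr)/s\le c_8s^{1/(\nu+1)}.
$$
So $\vphi'$ exists on $[1/T,T]$ and is H\"older there, with exponent $1/(\nu+1)$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{t2})}
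{\bf i)} We show, by induction on the size of $I$, that every $I$-cell $P$ has
$\dim E(P)\ge\sum_{i\in I}\max\{1,1/\theta_i(T)-1\}$. This is trivial for empty $I$.
Otherwise, shrink $P$ to a stable cell, pick $i\in I$, and take $\beta$ from Lemma \ref{le3}.
Then $\nu\ge\max\{1,1/\theta_i(T)-1\}$, and the induction hypothesis applies to $P_\beta$.

{\bf ii)} Suppose that $\vphi=\vphi_i$ satisfies $\vphi(u)=cu$ for $u\le h$ and $\vphi(u)>cu$ for $u>h$,
where $1/T\le h\le T$. Apply Lemma \ref{le2} to this $h$ and a stable $\{1,\dots,m\}$-cell.
Let $\underline b(\beta)$ be the least element of $P_\beta$. Choose an open interval $J_0\subseteq J$ so short that
$\gamma(b(\beta)-\underline b(\beta'))=c(\beta-\beta')$ whenever $\beta'\le\beta$ in $J_0$. Put
$$
F_\beta(\beta')=\xi_\beta\bigl(\Phi(\underline b(\beta'))-\Phi(b(\beta))\bigr)-c(\beta'-\beta)
\qquad(\beta,\beta'\in J_0).
$$
By (\ref{303}) and (\ref{304}), $F_\beta(\beta')$ is zero for $\beta'\le\beta$ and positive for $\beta'>\beta$.
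The infinitely many functions $F_\beta$ are therefore linearly independent. But they all lie in the span of
$1$, $\beta'$ and the $n$ coordinates of $\Phi(\underline b(\beta'))$, a contradiction.

For the last assertion, suppose $\ell(\Lb)<\infty$, and let $T\to\infty$. By {\bf ii)}, no $\psi_i$ is degenerate.
Now use {\bf i)} and the inequality $\max\{1,x-1\}\ge x/2$.
\end{proof}

For example, the normal map
\begin{itemize}
\item[(d01)] $\Lb(t)=(t,\ \min\{t^{1/2},t^{1/3}\})$
\end{itemize}
has a corner at $t=1$. So, over a large enough square, it has no linear model of finite dimension.
By contrast, $(t,t^{1/2})$ and $(t,t^{1/3})$ have such models over the whole plane, by Proposition \ref{p1}.

\section{A completion (upper bound)}

We now show that Theorem \ref{t2} is sharp, up to an absolute constant, for every map in the class (a05).

\begin{theorem}\label{t3}
Assume (a05), with $\theta(\psi_i)>0$ for all $i$. Then, over each order interval $[0,v]$, the map $\Lb$ has a
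linear model of dimension at most $340\sum_i1/\theta(\psi_i)$, with $C$ closed and $\Phi$ Lipschitz.
\end{theorem}

This will be derived from a one-dimensional statement.

\begin{proposition}\label{p2}
Let $\vphi$ be a convex increasing bijection of $\R_+$ which is not linear on any $[0,h]$, $h>0$.
Suppose that $\vphi'$ is locally $\theta$-H\"older on $]0,\infty[$, where $0<\theta\le1/2$.
Then there is a space $V$ of bounded Borel functions on $[0,1]$, with $\dim V\le128/\theta+80$,
such that for all $0\le a<b\le1$ some $g\in V$ satisfies $\int_a^bg=\vphi(b-a)$ and
\begin{equation}\label{501}
\int_{a'}^{b'}g\ge\vphi(b'-a')\qquad(0\le a'<b'\le1).
\end{equation}
\end{proposition}

Two tools are needed. The first produces a singularity of order $1+\theta$ at any prescribed point,
within a fixed space of dimension $O(1/\theta)$. In it we reuse coordinates periodically across the scales,
as in Assouad \cite{assouad}. The correction $z$ is an area term, of the kind used to lift rough curves to the
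Heisenberg group; compare Lyons and Victoir \cite{lv}, and the vertical curves in Antonelli and Young \cite{ay}.
All integrals are oriented.

\begin{lemma}\label{le4}
Let $0<\theta\le1/2$ and $r=\lceil4/\theta\rceil$. There are a space $U\subseteq C[0,1]$ of dimension at most $2r+2$,
containing the constants, and a continuous function $\kappa$ on $[0,1]^2$, such that
$\kappa(b,\cdot)\in U$, $\kappa(b,b)=0$ and
$$
\int_b^y\kappa(b,x)\,dx\ge|y-b|^{1+\theta}\qquad(b,y\in[0,1]).
$$
\end{lemma}

\begin{proof}
Choose $q\ge72$ with $\sigma:=q^{-\theta/2}\le1/2$. Note that $\sigma^r\le q^{-2}$ and $\sigma^2q\ge2$.
Let $e_j(y)=\exp(\mathrm{i}q^jy)$ for $j\ge0$. With congruences taken modulo $r$, define
\begin{gather*}
v_\nu=\sum_{j\equiv\nu}\sigma^je_j,\qquad
z=\operatorname{Im}\sum_{l<j,\ l\equiv j}\sigma^{j+l}e_j\overline{e_l},\\
\kappa_0(b,y)=\operatorname{Im}\sum_{\nu=0}^{r-1}v_\nu(y)\overline{v_\nu(b)}-z(y)+z(b).
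\end{gather*}
The series converge uniformly, and $\kappa_0(b,b)=0$. Let $U$ be spanned by $1$, $z$, and the real and
imaginary parts of the $v_\nu$.

Put $u=y-b$ and expand $\kappa_0$. The diagonal terms are $\sigma^{2j}\sin(q^ju)$. Each pair $l<j$ with
$l\equiv j$ contributes
$$
\sigma^{j+l}\operatorname{Im}\Bigl[e_j(y)\overline{(e_l(b)-e_l(y))}+(e_l(y)-e_l(b))\overline{e_j(b)}\Bigr],
$$
which has modulus at most $2\sigma^{j+l}\min\{2,q^l|u|\}$. Summing first over $j$, we find
$$
\Bigl|\kappa_0(b,y)-\sum_j\sigma^{2j}\sin(q^ju)\Bigr|\le4q^{-2}S(|u|),\qquad
S(x):=\sum_l\sigma^{2l}\min\{2,q^lx\}.
$$
Let $q^{-j-1}<|u|\le q^{-j}$. The terms of $S(|u|)$ with $l\le j$ add up to at most $2\sigma^{2j}$, and the
others to at most $\sigma^{2j}$. Now integrate from $b$ to $y$. Each sine has a nonnegative integral, and we
keep only the $j$-th. Since $S$ is increasing and $1-\cos x\ge x^2/3$ for $|x|\le1$,
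$$
\int_b^y\kappa_0(b,x)\,dx\ge\frac{\sigma^{2j}q^ju^2}{3}-\frac{12\sigma^{2j}|u|}{q^2}
\ge\sigma^{2j}|u|\Bigl(\frac1{3q}-\frac{12}{q^2}\Bigr)\ge\frac{|u|^{1+\theta}}{6q}.
$$
So $\kappa=6q\kappa_0$ is as required.
\end{proof}

The second tool makes the dimension independent of the behaviour of $\vphi$ at the origin.
It gives three measures such that, on every interval, one of them is concentrated near the right end.

\begin{lemma}\label{le5}
Let $\eta(\cdot)$ be nondecreasing on $]0,1]$, with $0<\eta(h)<h$. There are nondecreasing functions
$w_0,w_1,w_2:[0,1]\to\R$ with the following property. If $0\le a<b\le1$ and $\eta=\eta(b-a)$,
then one of them, say $w$, satisfies
$$
w(b)>w(a),\qquad w(b-\eta)-w(a)\le\eta\,(w(b)-w(a)).
$$
\end{lemma}

\begin{proof}
We choose numbers $h_j$, finite sets $F_j\subseteq\,]0,1[$ and measures $\mu_j$ by induction on $j\ge1$.
Let $h_1=1$. For $j>1$, let $h_j\in\,]0,h_{j-1}/2]$ be smaller than all distances between distinct points of
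$F_1\cup\dots\cup F_{j-1}$. Put $\eta_j=\eta(h_j)$. Take $F_j$ disjoint from the earlier sets and meeting
every interval $]x-\eta_j,x]\subseteq[0,1]$. Let $\mu_j$ be a positive measure with support $F_j$ such that
\begin{align*}
\mu_j([0,x[)&\le\tfrac12\eta_j\,\mu_j(\{x\})&&(x\in F_j),\\
\mu_j([0,1])&\le2^{-j}\eta_l\,\mu_l(\{x\})&&(l<j,\ x\in F_l).
\end{align*}
(Choose rapidly increasing masses, then scale them down.) Define $w_\nu(y)$ as the sum of $\mu_j([0,y])$ over
all $j\equiv\nu\pmod3$.

Suppose $h_{j+1}<b-a\le h_j$. Then $[a,b]$ contains at most one point of $F_1\cup\dots\cup F_{j-1}$.
So, for one of the indices $l\in\{j+1,j+2\}$, it misses every $F_{l'}$ with $l'<l$ and $l'\equiv l\pmod3$.
Take the function $w$ attached to the residue of $l$. We have $\eta_l\le\eta$, so there is
$x\in F_l\,\cap\,]b-\eta,b]$. Then $w(b)-w(a)\ge\mu_l(\{x\})>0$, whereas
\[
w(b-\eta)-w(a)\le\mu_l([0,x[)+\sum_{l'>l}\mu_{l'}([0,1])\le\eta_l\,\mu_l(\{x\}).\qedhere
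\]
\end{proof}

\begin{proof}{\bf (Proposition \ref{p2})}
{\it The constants.} By hypothesis, $\rho(h)=\vphi(h)/h$ is continuous and strictly increasing, and
$D(h)=\vphi'(h)-\rho(h)$ is continuous and positive. Take $r,U,\kappa$ from Lemma \ref{le4}.
For each $j\ge0$ we choose, in the order listed, positive constants $L,B,\delta,B',M,\veps$ which serve for all
$h\in[2^{-j-1},2^{-j}]$:
\begin{itemize}
\item[(e01)] $\vphi(h+u)\le\vphi(h)+\vphi'(h)u+L|u|^{1+\theta}$ for $-h\le u\le1$;
\item[(e02)] $(B-1)D(h)\ge2L+2\vphi(1)$;
\item[(e03)] $\delta\le h/2$ and $B\delta^\theta\le1/2$;
\item[(e04)] for $b,y\in[0,1]$, the number $\pi_b(y):=1+2B\kappa(b,y)+B'(y-b)^2$ lies in $[0,M]$,
and it is at least $B$ if $|y-b|\ge h/4$;
\item[(e05)] $\veps\le\delta$,\ $B'\veps\le B$\ and\ $2D(h)\veps/h\le\rho(h)-\rho(h-\delta)$.
\end{itemize}
The choice (e04) is possible because $\kappa$ is uniformly continuous and vanishes on the diagonal.
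Note that $M\ge1$. Take a positive nondecreasing function $\eta(\cdot)$ which, on each $]2^{-j-1},2^{-j}]$,
is at most the corresponding $\veps/(4M)$. Let $w_0,w_1,w_2$ be given by Lemma \ref{le5}, and put
\begin{gather*}
U_1=U+yU+\operatorname{span}\{y^2,y^3\},\qquad V_0=U_1+w_0U_1+w_1U_1+w_2U_1,\\
V=V_0+\{f(1-\cdot);\ f\in V_0\}.
\end{gather*}
Then $\dim V\le8(4r+6)\le128/\theta+80$.

{\it The function $g$.} Fix $a<b$. Let $h=b-a$, $\eta=\eta(h)$ and $D=D(h)$. Use the constants attached to the
range $]2^{-j-1},2^{-j}]$ containing $h$. With $w$ from Lemma \ref{le5}, define $s\in V_0$ by
$$
s(y)=\frac{y-a}{h}\cdot\frac{w(y)-w(a)}{w(b)-w(a)}\cdot\pi_b(y).
$$
Since $w$ is nondecreasing, $s\ge0$ on $[0,1]$, $s\le\pi_b$ on $[a,b]$, and $s\ge\pi_b$ on $[b,1]$.
Also, $s(y)\le M\eta(y-a)/h$ on $[a,b-\eta]$. Therefore
\begin{equation}\label{502}
\int_a^bs\le2M\eta\le\frac\veps2,\qquad\int_a^{a+u}s\le u^2\le u^{1+\theta}\quad(0\le u\le\delta).
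\end{equation}
We claim that
\begin{equation}\label{503}
\int_b^{b+u}s\ge u+B|u|^{1+\theta}\qquad(-\delta\le u\le1-b).
\end{equation}
For either sign of $u$, the left side is at least
$\int_b^{b+u}\pi_b\ge u+2B|u|^{1+\theta}+B'u^3/3$. By (e05), this settles the case $u\ge-\veps$.
If $-\delta\le u\le-\veps$, the left side is at least $-\veps/2\ge u/2$ by (\ref{502}), and the right side
is at most $u/2$ by (e03). The claim follows.

Perform the same construction for $[1-b,1-a]$, and compose the result with $y\mapsto1-y$. This gives
$\tilde s\in V$, with the mirror images of the above properties. Put
$$
\tau=\int_a^b(s+\tilde s),\quad c_1=\frac{Dh}{h-\tau},\quad c_0=\vphi'(h)-c_1,\quad g=c_0+c_1(s+\tilde s).
$$
Here $\tau\le\veps\le h/2$, so $c_1\ge D$. We have $\int_a^bg=\vphi'(h)h-Dh=\vphi(h)$, as required.
By (e05),
\begin{equation}\label{504}
g\ge c_0=\rho(h)-\frac{D\tau}{h-\tau}\ge\rho(h-\delta)>0.
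\end{equation}
From (\ref{503}), the mirror image of (\ref{502}), and (e02), we get
\begin{equation}\label{505}
\int_b^{b+u}g\ge\vphi'(h)u+2L|u|^{1+\theta}\qquad(-\delta\le u\le1-b).
\end{equation}
By symmetry, the same bound holds for $\int_{a-u}^ag$ when $-\delta\le u\le a$.
Finally, (e02) and (e04) give $g\ge DB\ge2\vphi(1)$ at all points whose distance from $[a,b]$ is at least $h/4$.

{\it Verification of (\ref{501}).} Let $h'=b'-a'$. There are three cases.

{\bf i)} If $h'\le h-\delta$, then (\ref{504}) gives $\int_{a'}^{b'}g\ge h'\rho(h-\delta)\ge\vphi(h')$.

{\bf ii)} Suppose that $u=b'-b$ and $u'=a-a'$ are both at least $-\delta$. By (\ref{505}) and (e01),
$$
\int_{a'}^{b'}g\ge\vphi(h)+\vphi'(h)(u+u')+2L(|u|^{1+\theta}+|u'|^{1+\theta})\ge\vphi(h+u+u')=\vphi(h').
$$

{\bf iii)} In the remaining case we may assume, by symmetry, that $a'>a+\delta$ and $h'>h-\delta$.
Then $u=b'-b>0$. If $a'\le b$, apply {\bf i)} to $[a',b]$, and (\ref{505}) with (e01) to $[b,b']$. This gives
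$$
\int_{a'}^{b'}g\ge\vphi(b-a')+\vphi(h+u)-\vphi(h)\ge\vphi(h'),
$$
the last step by convexity. If $a'>b$, then, since $h'>h/2$, at least half of $[a',b']$ lies beyond $b+h/4$.
Hence $\int_{a'}^{b'}g\ge\vphi(1)h'\ge\vphi(h')$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{t3})}
It suffices to treat a cube $[0,R]^m$. If $\psi_i$ is not linear, then it is not linear near the origin either,
because $\theta(\psi_i)>0$. So Proposition \ref{p2} applies to $h\mapsto\vphi_i(Rh)$, with $\theta=\theta(\psi_i)/2$,
and gives a space $V_i$. If $\psi_i$ is linear, the space $V_i$ of constants has the same properties.
Let $\calv$ be spanned by the Lipschitz functions
$$
G(y)=\int_0^{y_i/R}g\qquad(g\in V_i,\ 1\le i\le m).
$$
Let $\calg$ consist of those whose $g$ satisfies (\ref{501}) for $h\mapsto\vphi_i(Rh)$.
Fix $i$, and let $G$ run over the corresponding members of $\calg$. If $y_i\ge y_i'$, the minimum of
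$G(y)-G(y')$ is $\vphi_i(y_i-y_i')$. If $y_i<y_i'$, all these differences are negative.
Thus (b01) holds. Lemma \ref{le1} gives a model with the stated properties, of dimension at most
\[
1+\sum_i\Bigl(\frac{256}{\theta(\psi_i)}+80\Bigr)\le340\sum_i\frac1{\theta(\psi_i)}.\qedhere
\]
\end{proof}

Theorems \ref{t2} and \ref{t3} together give (\ref{103}). Every index $\theta\in\,]0,1]$ occurs, as shown by
$\psi'(t)=1+\exp(-t-(t-1)_+^\theta)$. So $\ell(\Lb)$ takes arbitrarily large finite values, already for $m=1$.
On the other hand, the maps $(t^{\alpha_1},\dots,t^{\alpha_m})$, $0<\alpha_i\le1$, have $\ell(\Lb)\le340m$,
however small the exponents are.

\section{Further aspects}

{\bf (A)} The perturbations by convex sets of \cite{bz,kq} save at most one dimension.
Suppose that the right side of (a04) is replaced by $\Phi(y)-\Phi(y')\in tH+C$, where $H\subseteq C$ is nonempty
and convex. Then the convex cone
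$$
\{(z,s)\in Z\times\R;\ z\in tH+C\text{ for some }t\ge\max\{s,0\}\},
$$
the vector $(0,-1)$ and the map $y\mapsto(\Phi(y),0)$ form a linear model in our sense.

{\bf (B)} For $m=1$, one can linearize by passing to the metric $\psi_1\circ d$. This is no longer of help when
a linear component is present.

\begin{proposition}\label{p3}
Assume (a05), with $\psi_1(t)=t$. Let $v\ge0$ and $T>v_1$. Let $\chi:\R_+\to\R_+$ be strictly increasing and
subadditive, with $\chi(0)=0$. Suppose that $(Z,C,k,\Phi)$ satisfies (a04) over $[0,v+2\Lb(T)]$, with $\chi(t)k$
in place of $tk$. Then $\Lb$ has a linear model over $[0,v]$ in the same space $Z$.
\end{proposition}

\begin{proof}
Let $s,t\in[0,T]$. Applying the hypothesis to the points $0$, $\Lb(s)$ and $\Lb(s)+\Lb(t)$, we get
$$
(\chi(s)+\chi(t))k\le_C\Phi(\Lb(s)+\Lb(t))-\Phi(0).
$$
If $\tau>s+t$, the first coordinate shows that $\Lb(\tau)\not\le\Lb(s)+\Lb(t)$. Since $k\in C$, it follows that
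$\chi(\tau)>\chi(s)+\chi(t)$. Taking $s=t=\tau/3\to0$, we obtain $\chi(0+)=0$; so $\chi$ is continuous, by
subadditivity. Letting $\tau\downarrow s+t$, we then see that $\chi$ is additive on $[0,T]$. Hence $\chi(t)=ct$ there,
for some $c>0$. Thus $(Z,C,ck,\Phi)$ satisfies (a04) over $[0,v]$ for $t\le T$. Both sides of (a04) are false
for $t=T$, and therefore for all larger $t$.
\end{proof}

In particular, the map (d01) has no linear model of finite dimension over a large square, even after such a
transform of the metric.

{\bf (C)} The lower bound concerns exact models of finite dimension, and both restrictions are needed.
First, every map in (a05) has models of infinite dimension. Indeed, for any convex increasing bijection $\vphi$ of $\R_+$,
the function $g(y)=\vphi'_+(|2y-a-b|)$ satisfies (\ref{501}), with equality on $[a,b]$. So the proof of Theorem \ref{t3}
works with the space of all bounded Borel functions as $V_i$.
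Second, let $\veps>0$, and let $f$ be a smooth probability density supported in $[1,1+\veps]$. The function
$$
\tilde\psi_i(t)=\int\psi_i(\lambda t)f(\lambda)\,d\lambda+\veps\psi_i(1)(1-e^{-t})
$$
is strictly concave and smooth on $]0,\infty[$, and $\psi_i\le\tilde\psi_i\le(1+2\veps)\psi_i$.
Hence every map in (a05) lies within a factor $1+2\veps$ of one with $\ell\le340m$.

Finally, our substitutions act on $y$ alone, so that one model serves all metric spaces.
We do not know what happens if $X$ is fixed and $\Phi$ may also depend on $x$.
Nor do we know the analogue of (\ref{103}) for general closed cones, where Proposition \ref{p1} covers only sums of powers.

\end{document}
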